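# Estimating Sums of Elliptical Stable Vectors in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Press's stable model of order $M$ is the law of a sum of $M$ independent elliptically contoured $\alpha$-stable vectors in $\mathbb R^D$. For $M>1$ its estimating equations are nonlinear, and Pivato and Seco questioned their tractability. We show that, for known $\alpha\in(0,2)$ and $M$, every such law with a density can be estimated to total variation error $\varepsilon$ from $\mathrm{poly}(DM/\varepsilon)$ observations, in $\mathrm{poly}(D)\,(M/\varepsilon)^{\mathrm{poly}(M)}$ operations on real numbers. No separation, rank or conditioning hypothesis is imposed on the summands. We also show that knowing the characteristic function up to a uniform error of order $D^{-(M-1/2)}$ is not enough for this task.

**Keywords:** *Multivariate Stable Distribution; Spectral Measure; Sub-Gaussian Vector; Sums of Squares; Density Estimation; Fixed-Parameter Tractability.*

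# Introduction

A **symmetric $\alpha$-stable distribution** on $\mathbb R^D$, with $0<\alpha<2$ and center $\mu$, has a characteristic function $\chi=e^\Phi$ with
$$\Phi(\xi)=\mathbf i\langle\mu,\xi\rangle-\int_{\mathbb S^{D-1}}|\langle\xi,s\rangle|^\alpha\,d\Gamma(s).$$
The finite symmetric measure $\Gamma$ is its **spectral measure** [22]. Two features make these laws hard to estimate:

- **Size:** $\Gamma$ is an arbitrary measure, and a mesh on $\mathbb S^{D-1}$ has size exponential in $D$.
- **Tails:** The variance is infinite, so covariance matrices and principal components are unavailable.

Press [20, 21] met the first difficulty by using finitely many matrices in place of a covariance. Put $p=\alpha/2$. The **Press law of order $M$** with center $\mu$ and positive semidefinite matrices $\Omega=(\Omega_1,\dots,\Omega_M)$ is the law $\rho_{\mu,\Omega}$ with
$$\Phi(\xi)=\mathbf i\langle\mu,\xi\rangle-\sum_{m=1}^M\langle\xi,\Omega_m\xi\rangle^{p}.\tag{1}$$
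It has a density exactly when $S=\sum_m\Omega_m$ is invertible. If $G_m\sim\mathcal N(0,\Omega_m)$ and $Z\sim\mathcal N(0,1)$, its spectral measure is given by
$$\int\varphi\,d\Gamma=\frac1{\mathbb E|Z|^\alpha}\sum_m\mathbb E\big[|G_m|^\alpha\varphi(G_m/|G_m|)\big].\tag{2}$$
Thus a matrix of rank one contributes two atoms, and a matrix of higher rank contributes a continuous measure on a great subsphere. As $M$ varies, Press laws are weakly dense among symmetric stable laws.

For $M=1$, equation (1) leads to linear equations for $\Omega_1$. Press asserted that his estimator extends to larger $M$. Pivato and Seco [19, §1] pointed out that linearity is then lost, and left the tractability of the extension in doubt. We show that the model is tractable for every fixed $M$, with a power of $D$ that does not depend on $M$.

Throughout, $c,c',\dots$ are positive constants depending only on $\alpha$, and $\mathrm{poly}(x)$ is a quantity bounded by $cx^c$. We count operations on real numbers. Arithmetic, comparisons, rounding, elementary functions and uniform random numbers have unit cost, and diagonalizing a symmetric $n\times n$ matrix costs $n^3$.

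**Theorem 1** *Fix $\alpha\in(0,2)$. There is a randomized algorithm with the following property. Let $\rho$ be a Press law of order $M$ on $\mathbb R^D$ which has a density, and let $\varepsilon,\beta\in(0,\frac12]$. Given $M,\varepsilon,\beta$ and $\mathrm{poly}(DM\varepsilon^{-1}\log(2/\beta))$ independent observations from $\rho$, the algorithm performs*
$$\mathrm{poly}\big(D\log(2/\beta)\big)\cdot(M/\varepsilon)^{\mathrm{poly}(M)}$$
*operations and returns the parameters of a Press law $\hat\rho$ of order $M$. With probability at least $1-\beta$:*

1. *$d_{TV}(\hat\rho,\rho)\le\varepsilon$.*
2. *The spectral measures satisfy $|\int\varphi\,d(\hat\Gamma-\Gamma)|\le\varepsilon\,\Gamma(\mathbb S^{D-1})$ for every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$.*

**Proof:** See §6. □

Three aspects of this result should be noted.

1. The number of observations is polynomial in $D$, $M$ and $1/\varepsilon$ jointly.
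2. For fixed $M$, the running time is polynomial in both $D$ and $1/\varepsilon$. An exhaustive search over the parameters would be exponential in $MD^2$.
3. The $\Omega_m$ may be singular, nearly proportional, or of very different sizes, and the cost does not depend on the condition number of $S$.

The methods of [18, 19, 20] first approximate $\chi$ and then invert. The next theorem explains why we proceed differently.

**Theorem 2** *For each $\alpha\in(0,2)$ and $M\ge1$ there is $b>0$ with the following property. For all large even $D$ there are two centered Press laws $\rho,\rho'$ of order $M$, whose matrices have all their eigenvalues in $[b,1/b]$, such that*
$$d_{TV}(\rho,\rho')\ge b,\qquad \sup_{\xi}|\chi-\chi'|\ \le\ \sup_{|\xi|=1}|\Phi-\Phi'|\ \le\ b^{-1}D^{-(M-1/2)}.$$

**Proof:** See §7. □

So for no fixed $k$ does a uniform approximation of $\chi$ to within $D^{-k}$ suffice at all orders, whatever computation follows. An argument that uses only the $N^{-1/2}$ accuracy of the empirical characteristic function needs a sample size $N$ of order at least $D^{2M-1}$.

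**Organization of this Paper:** §1 reviews earlier results. In §2 we solve an algebraic problem: given a noisy sum of a few squares of quadratic forms, list small spaces one of which nearly contains the forms. In §3 we extract such a sum from stable data, and in §4 we locate the $\Omega_m$ inside the resulting space. In §5 we choose among the candidates. In §6 we remove the dependence on conditioning and prove Theorem 1, and in §7 we prove Theorem 2.

## 1 Summary of Previous Work

General spectral measures have been estimated from extreme observations by Cheng and Rachev [7], by inversion on a mesh by Nolan, Panorska and McCulloch [18], and by spherical harmonic deconvolution by Pivato and Seco [19]. The cost quoted in [19] for precision $\varepsilon$ is of order $\varepsilon^{-2(D-1)}$. For $M=1$ there are several estimators [20, 17, 6]. Heavy-tailed independent component analysis [2] treats a square mixing matrix and sources with a moment of order above one. That corresponds to $M=D$ matrices of rank one, a regime in which our running time is not polynomial. We know of no earlier guarantee polynomial in $D$ for model (1) with general matrices, even for $M=2$.

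A Press law is a mixture of centered Gaussians, and the closest algorithmic work concerns finite mixtures. Mixtures of $k$ Gaussians can be learned in polynomial time for fixed $k$ [16], but statistical query algorithms need $D^{\Omega(k)}$ in general [10]. Anderson, Bafna, Buhai, Kothari and Steurer [3] cluster well-separated *centered* mixtures with a fixed power of $D$. These results do not apply here, because our mixture is continuous, has no separation and has infinite variance. Sums of powers of quadratic forms are decomposed in [12, 11, 4] under genericity hypotheses, whereas §2 treats arbitrary forms.

We borrow several ideas. Detecting common kernel vectors of quadratic forms from the value and Hessian of their sum of squares is [3, Proposition 2.4]. Finding spans from slices of a fourth moment tensor appears in [12]. The division of a space of quadrics into high-rank forms and forms in few variables is in the spirit of [1]. Gaussian damping of heavy tails is used in [2], and the semidefinite bound on fourth moments is that of [5]. Preconditioning along $S+2^{-j}I$ is used in [15], and the selection rule of §5 is the minimum distance estimate [8].

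We use the following standard facts [22, 23]. Let $A>0$ be the $p$-stable variable with $\mathbb Ee^{-tA/2}=e^{-t^p}$. Its density $f_A$ is bounded and Lipschitz on $\mathbb R$, and
$$\mathbb P(A>t)=c\,t^{-p}+O(t^{-2p}).$$
A sum of $n$ independent copies is distributed as $n^{1/p}A$, and $A$ can be simulated exactly [14]. If $A_1,\dots,A_M$ are independent copies, then $\rho_{0,\Omega}$ is the law of a vector $X$ with
$$X\mid A_1,\dots,A_M\ \sim\ \mathcal N(0,C),\qquad C=\sum_mA_m\Omega_m.\tag{3}$$

## 2 Sums of Squares of Quadratic Forms

Let $\mathbb H_D$ be the space of symmetric $D\times D$ matrices with the trace inner product. For a subspace $V\subset\mathbb R^D$, let $P_V$ be the orthogonal projection, $P_V^\perp=I-P_V$, and $\mathbb H(V)=\{B:B=P_VBP_V\}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, both of matrices and of operators on $\mathbb H_D$. Distances in $\mathbb H_D$ are Frobenius distances. Operators on $\mathbb H_D$ are identified with 4-tensors, and $B\otimes B'$ is the operator $Y\mapsto\langle B',Y\rangle B$.

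For a self-adjoint operator $E=\sum_jB_j\otimes B_j'$, define
$$\tau E(Y)=\sum_jB_jYB_j',\qquad \operatorname{Wick}(E)=E+2\tau E.$$
In coordinates, $\operatorname{Wick}(E)$ is the fully symmetric tensor $E_{ij,kl}+E_{ik,jl}+E_{il,jk}$. So these definitions do not depend on the representation of $E$, the matrix $\tau E(Y)$ is symmetric, and $\|\operatorname{Wick}(E)\|_F\le3\|E\|_F$. Moreover,
$$\operatorname{Wick}(E)(\xi,\xi,u,u)=\sum_j\Big(\langle\xi,B_j\xi\rangle\langle u,B'_ju\rangle+2\langle\xi,B_ju\rangle\langle\xi,B_j'u\rangle\Big).\tag{4}$$
The fourth moment tensor of $\mathcal N(0,C)$ is $\operatorname{Wick}(C\otimes C)$.

In this section $Q_1,\dots,Q_r\in\mathbb H_D$ are unknown, $\|Q_m\|\le1$, and $G=\sum_mQ_m\otimes Q_m$. We are given a fully symmetric tensor $\mathcal T$, whose **error** is $\|\mathcal T-\operatorname{Wick}(G)\|_F$. Even exact data need not determine the span of the $Q_m$, since $(x^2+y^2)^2=(x^2-y^2)^2+(2xy)^2$. We therefore compute a list. To **guess** a point of a ball means to continue the procedure for every point of a fine grid in that ball, and to pool the outputs.

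**Theorem 3** *For $\varepsilon\le\frac12$ there is $\delta=1/\mathrm{poly}(r/\varepsilon)$ such that, from any $\mathcal T$ with error at most $\delta$, one can compute in time $\mathrm{poly}(D)(r/\varepsilon)^{\mathrm{poly}(r)}$ a list of $(r/\varepsilon)^{\mathrm{poly}(r)}$ subspaces of $\mathbb H_D$, each of dimension $\mathrm{poly}(r)$. With probability at least $0.9$, one of them is within $\varepsilon$ of every $Q_m$.*

We first reduce to a dimension independent of $D$, and then solve the problem there. The **top $s$-space** of a matrix is the span of its $s$ leading left singular vectors, or the whole space if $s$ exceeds the dimension.

**Lemma 4**

1. *Suppose $\|\hat T-T\|\le\delta$ and $\operatorname{rank}T\le s$. The top $s$-space $V$ of $\hat T$ satisfies $\|P_V^\perp\hat T\|\le\delta$ and $\|P_V^\perp T\|\le2\delta$. If $T=\sum_mq_m\otimes q_m$, then $\operatorname{dist}(q_m,V)^2\le2\delta$.*
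2. *For any tensor $T$ and $\eta>0$, one can compute a space $U$ of dimension at most $\|T\|_F^2/\eta^2$ such that $\|T(\xi,\cdot)\|_F\le\eta$ for all unit $\xi\perp U$.*

**Proof:** In Part 1, the $(s+1)$st singular value of $\hat T$ is at most $\delta$, and $P_V^\perp TP_V^\perp\succeq P_V^\perp q_m\otimes P_V^\perp q_m$. In Part 2, flatten $T$ along its first index and keep the singular values above $\eta$. □

**Proposition 5** (Reduction of dimension) *If $\mathcal T$ has error at most $\eta\le1$, one can compute in time $\mathrm{poly}(Dr)$ subspaces $U\subset\mathbb R^D$ and $W_1\subset\mathbb H_D$ with $\dim U\le\mathrm{poly}(r)\eta^{-2}$ and $\dim W_1\le r$, such that*
$$\operatorname{dist}(Q_m-P_UQ_mP_U,\ W_1)\le\mathrm{poly}(r)\,\eta^{1/8}\qquad\text{for all }m.$$

**Proof:** Here $O(\cdot)$ hides factors $\mathrm{poly}(r)$. Since $\|\tau G\|\le r$, we have $\|\mathcal T-G\|\le2r+1$. Let $B_j$ be orthonormal eigenvectors spanning the top $r$-space of $\mathcal T$, let $\Pi$ be the projection onto that space, and put
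$$G_0=\Pi\mathcal T\Pi,\qquad E=G-G_0,\qquad\Delta_m=Q_m-\Pi Q_m.$$
By Lemma 4, $\|E\|\le4r+2$. Since $E$ has rank at most $2r$, also $\|E\|_F=O(1)$. Splitting $E=\Pi E+(1-\Pi)E$ gives
$$E=\sum_jB_j\otimes EB_j+\sum_m\Delta_m\otimes Q_m.\tag{5}$$

The known tensor $\mathcal R=\mathcal T-\operatorname{Wick}(G_0)$ is within $\eta$ of $\operatorname{Wick}(E)$, so $\|\mathcal R\|_F=O(1)$. Apply Part 2 of Lemma 4 to $\mathcal R$ and to each $B_j$, and let $U$ be the sum of the resulting spaces. Then $\dim U=O(\eta^{-2})$ and $\|P_U^\perp B_j\|\le\eta$.

**Claim 1:** $\|P_U^\perp\Delta_m\|=O(\eta^{1/4})$.

**Proof:** Take unit vectors $\xi\perp U$ and $u$. We have
$$\sum_m\Delta_m\otimes(Q_m-\Delta_m)=(1-\Pi)E\Pi=\sum_j\big((1-\Pi)EB_j\big)\otimes B_j.$$
Evaluating the quadratic form of this operator at $\frac12(\xi u^T+u\xi^T)$ gives
$$\sum_m\langle\xi,\Delta_mu\rangle\langle\xi,Q_mu\rangle=\sum_m\langle\xi,\Delta_mu\rangle^2+O(\eta).\tag{6}$$
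Now insert (5) into (4). The left side is at most $2\eta$ in modulus, and the terms containing $B_j$ are $O(\eta)$. By (6),
$$\sum_m\langle\xi,\Delta_m\xi\rangle\langle u,Q_mu\rangle+2\sum_m\langle\xi,\Delta_mu\rangle^2=O(\eta).\tag{7}$$
For $u=\xi$, equations (6) and (7) give $\sum_m\langle\xi,\Delta_m\xi\rangle^2=O(\eta)$. Hence the first sum in (7) is $O(\eta^{1/2})$ for every $u$, and so is the second. □ [Claim 1]

In (5), every first factor therefore has norm $O(\eta^{1/4})$ after multiplication by $P_U^\perp$, and every second factor has norm $O(1)$. Thus $\|P_U^\perp\,\tau E(Y)\|_F=O(\eta^{1/4})\|Y\|_F$.

Let $\Theta$ be the orthogonal projection $B\mapsto B-P_UBP_U$ on $\mathbb H_D$. Since $\|\Theta B\|_F\le2\|P_U^\perp B\|_F$, we get $\|\Theta\circ\tau E\|=O(\eta^{1/4})$. Also, $\mathcal T-2\tau G_0$ is within $\eta$ of $G+2\tau E$. So, in operator norm,
$$\Theta(\mathcal T-2\tau G_0)\Theta=\sum_m\Theta Q_m\otimes\Theta Q_m+O(\eta^{1/4}).$$
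The left side is known. Let $W_1$ be its top $r$-space and apply Lemma 4. □

In the next two statements the dimension is called $n$, and $O(\cdot)$ hides factors $\mathrm{poly}(nr)$. Put $k=2r^2+1$ and $s=16kr$. Write $s_k$ for the $k$th largest singular value, taken to be zero if $k>n$.

**Lemma 6** *Let $\Psi$ be an $n\times s$ standard Gaussian matrix, and let $\sigma\le(120k^{12})^{-1}$. With probability at least $0.9$, we have $\|\Psi\|=O(1)$, and every $B=\sum_mt_mQ_m$ with $|t|\le1$ satisfies*
$$s_k(\Psi^TB\Psi)\le\sigma\ \Longrightarrow\ s_k(B)=O(\sigma^{1/2}).$$

**Proof:** The least singular value of a $k\times k$ matrix is at least $k^{-1/2}$ times the least distance from a column to the span of the others. For a standard Gaussian matrix it is therefore below $\theta$ with probability at most $k^{3/2}\theta$. For a $k\times8kr$ Gaussian matrix, which has $8r$ independent square blocks, this probability is at most $(k^{3/2}\theta)^{8r}$.

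Split $\Psi$ into halves $\Psi',\Psi''$. For a fixed matrix $F$ whose $k$ leading right singular vectors are the columns of $V$, we have $s_k(F\Psi'')\ge s_k(F)\,s_k(V^T\Psi'')$. Apply this twice with $\theta=\sigma^{1/4}$. For each fixed $B$,
$$s_k(\Psi^TB\Psi)\ge s_k(\Psi'^TB\Psi'')\ge\sigma^{1/2}s_k(B),$$
except with probability $2(k^{12}\sigma^2)^r$. A $\sigma$-net of the ball $|t|\le1$ needs at most $(3/\sigma)^r$ points, so the inequality holds on the whole net with probability $0.95$. By Markov's inequality, $\|\Psi\|=O(1)$ with probability $0.95$. Moving $t$ to the net then changes both singular values by $O(\sigma)$. □

**Proposition 7** (Low dimension) *Let $\delta\le1/\mathrm{poly}(nr)$ be small enough, and let $\mathcal T$ have error at most $\delta$. In time $\delta^{-\mathrm{poly}(r)}$ one can list subspaces of $\mathbb H_n$ of dimension $\mathrm{poly}(r)$ such that, with probability at least $0.9$, one of them is within $O(\delta^{1/32})$ of every $Q_m$.*

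**Proof:** Draw $\Psi$, and assume the conclusion of Lemma 6 with $\sigma=\delta^{1/4}$. Put $K_m=\Psi^TQ_m\Psi$. For $Y\in\mathbb H_s$ with $\|Y\|_F\le1$,
$$\mathcal T(\Psi Y\Psi^T)=\sum_m\langle Y,K_m\rangle Q_m+2J(Y)+O(\delta),\qquad J(Y)=\sum_mQ_m\Psi Y\Psi^TQ_m.\tag{8}$$

Guess each $K_m$ to within $\delta$, and let $\mathcal Z\subset\mathbb H_s$ be the orthogonal complement of the guesses. For $Y\in\mathcal Z$, the first sum in (8) is $O(\delta)$. The columns of all the $J(Y)$ lie in one space of dimension at most $rs$. Place side by side the matrices $\mathcal T(\Psi Y\Psi^T)$, for $Y$ in an orthonormal basis of $\mathcal Z$, and let $V$ be the top $rs$-space of the result. By Lemma 4,
$$|J(Y)e|=O(\delta)\qquad\text{for all unit }Y\in\mathcal Z\text{ and all unit }e\perp V.\tag{9}$$

**Claim 1:** *There is $L\subset\mathbb R^s$ of codimension at most $r^2$ with $\|P_V^\perp Q_m\Psi P_L\|=O(\delta^{1/2})$ for all $m$.*

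**Proof:** For unit $e\perp V$, let $\Lambda_e=\sum_m(\Psi^TQ_me)(\Psi^TQ_me)^T$, a matrix of rank at most $r$. Since $\langle Y,\Lambda_e\rangle=\langle e,J(Y)e\rangle$, (9) shows that $\Lambda_e$ is within $O(\delta)$ of its projection onto $\mathcal Z^\perp$.

These projections form a compact set spanning a space of dimension at most $r$. Choose from them a basis of maximal volume, coming from vectors $e_i$. By Cramer's rule, for every $e$,
$$\Lambda_e=\sum_it_i\Lambda_{e_i}+O(\delta)\qquad\text{with }|t_i|\le1.$$
Let $L=\bigcap_i\ker\Lambda_{e_i}$. For unit $z\in L$ we obtain $\sum_m\langle e,Q_m\Psi z\rangle^2=\langle z,\Lambda_ez\rangle=O(\delta)$. □ [Claim 1]

The space $L$ is used only in the analysis. The algorithm forms
$$W'=\{\mathcal T(\Psi Y\Psi^T):Y\in\mathbb H_s\}+\mathbb H(V).$$
For unit $Y\in\mathbb H(L)$, Claim 1 puts $J(Y)$ within $O(\delta^{1/2})$ of $\mathbb H(V)$. So by (8),
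$$\operatorname{dist}\Big(\sum_m\langle Y,K_m\rangle Q_m,\ W'\Big)=O(\delta^{1/2}).\tag{10}$$

Mixing the $Q_m$ by an orthogonal $r\times r$ matrix changes neither $G$ nor the sum in (10). Choose the mixed matrices $Q'_m$, with $K_m'=\Psi^TQ_m'\Psi$, so that the $P_LK'_mP_L$ are pairwise orthogonal. It suffices to approximate the $Q'_m$. Call $m$ **visible** if $\|P_LK_m'P_L\|_F\ge\sigma$.

- If $m$ is visible, take $Y$ proportional to $P_LK'_mP_L$ in (10). This gives $\operatorname{dist}(Q'_m,W')=O(\delta^{1/4})$.
- Otherwise $s_k(K'_m)\le\sigma$, because $K'_m-P_LK'_mP_L$ has rank at most $2r^2$. By Lemma 6, $Q'_m$ is within $O(\delta^{1/8})$ of a matrix of rank less than $k$.

Guess the number of visible indices, and guess $\tilde Q_m\in W'$ within $O(\delta^{1/4})$ of each visible $Q'_m$. Then the known tensor $\mathcal R=\mathcal T-\operatorname{Wick}(\sum\tilde Q_m\otimes\tilde Q_m)$ is within $O(\delta^{1/4})$ of
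$$\mathcal R_0=\operatorname{Wick}\Big(\sum_{m\text{ invisible}}Q'_m\otimes Q'_m\Big).$$
As an $n\times n^3$ matrix, $\mathcal R_0$ is within $O(\delta^{1/8})$ of a matrix of rank at most $rk$. Let $V'$ be the top $rk$-space of $\mathcal R$, flattened in the same way. By Lemma 4, $\mathcal R_0(\xi,\xi,u,u)=O(\delta^{1/8})$ for unit $\xi\perp V'$ and unit $u$.

Use (4), first with $u=\xi$ and then with general $u$. For invisible $m$, this gives $\langle\xi,Q'_m\xi\rangle=O(\delta^{1/16})$ and then $|Q'_m\xi|=O(\delta^{1/32})$. Thus $W'+\mathbb H(V')$ is the required space. Only $\mathrm{poly}(r)$ real numbers were guessed, each of size $O(1)$ and to a precision polynomial in $\delta$. □

**Proof of Theorem 3:** Apply Proposition 5 with $\eta=1/\mathrm{poly}(r/\varepsilon)$ so small that its bound is at most $\varepsilon/2$. Then $n=\dim U\le\mathrm{poly}(r/\varepsilon)$. The restriction of $\mathcal T$ to $U$ is a datum with error at most $\delta$ for the matrices $P_UQ_mP_U$. For a small enough $\delta=1/\mathrm{poly}(r/\varepsilon)$, Proposition 7 lists spaces $W_2$, one of which is within $\varepsilon/2$ of all these matrices. Output the spaces $W_1+W_2$. □

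## 3 Damping the Tails

A stable vector has no fourth moments. We create them with a Gaussian weight depending on only eight linear forms. The low rank of the weight keeps the number of squares small, and a convex program keeps their operator norms bounded independently of $D$.

**Proposition 8** *Suppose $\mu=0$, $S\preceq I$ and $\varepsilon\le\frac12$. From $\mathrm{poly}(DM/\varepsilon)$ observations, in time $\mathrm{poly}(D)(M/\varepsilon)^{\mathrm{poly}(M)}$, one can list $(M/\varepsilon)^{\mathrm{poly}(M)}$ subspaces of $\mathbb H_D$ of dimension $\mathrm{poly}(M)$. With probability at least $0.8$, one of them is within $\varepsilon$ of every $\Omega_m$.*

**Proof:** Let $\Xi$ be a $D\times8$ matrix. Multiplying $\mathcal N(0,C)$ by $e^{-|\Xi^Tx|^2/2}$ gives the measure $w\,\mathcal N(0,C')$, where
$$w=\det(I+\Xi^TC\Xi)^{-1/2},\qquad C'=C-C\Xi(I+\Xi^TC\Xi)^{-1}\Xi^TC.$$
So by (3), whenever the expectations are finite,
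$$\mathbb E\big[e^{-|\Xi^TX|^2/2}X^{\otimes4}\big]=\operatorname{Wick}(G),\qquad G=\mathbb E_A[w\,C'\otimes C'].\tag{11}$$
Every $C'$ lies in $\operatorname{span}(\Omega_m)+\mathbb H(\sum_m\operatorname{range}\Omega_m\Xi)$. Hence $G$ is positive semidefinite of rank at most $r=M+64M^2$.

Let $V_*$ be the span of the nine leading eigenvectors of all the $\Omega_m$, or $\mathbb R^D$ if $D<9$. Let $d_*\le9M$ be its dimension and $P_*$ its projection. This space is used only in the analysis.

**Claim 1:** *For all $\Xi$ and $A_1,\dots,A_M$, we have $\|C'\|\le(M+1)\operatorname{tr}(P_*C')$.*

**Proof:** We may assume $D\ge9$. The span of the nine leading eigenvectors of $\Omega_m$ contains a unit vector $\xi$ with $\Xi^TC\xi=0$. Writing $\lambda_9$ for the ninth eigenvalue,
$$A_m\lambda_9(\Omega_m)\le\langle\xi,C\xi\rangle=\langle\xi,C'\xi\rangle\le\operatorname{tr}(P_*C').$$
Since $C'\preceq C$, it follows that $\|P_*^\perp C'P_*^\perp\|\le\sum_mA_m\lambda_9(\Omega_m)\le M\operatorname{tr}(P_*C')$. Finally, the norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. □ [Claim 1]

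Let $\mathcal Y=\{Y:Y\succeq I/D,\ \operatorname{tr}Y\le2\}$. For $Y\in\mathcal Y$, give $\Xi$ independent $\mathcal N(0,Y)$ columns. Then
$$\mathbb E_\Xi\,e^{-|\Xi^Tx|^2/2}=h_Y(x):=(1+\langle x,Yx\rangle)^{-4},$$
and $h_Y(x)|x|^{2j}\le D^j$ for $j\le4$. Put $\kappa(Y)=\mathbb E_{\Xi,A}[w\|C'\|^2]$. Claim 1 and Jensen's inequality under $\mathcal N(0,C')$ give
$$\kappa(Y)\le(M+1)^2\,\mathbb E\big[h_Y(X)|P_*X|^4\big].\tag{12}$$

**Claim 2:** *With $\mathrm{poly}(D)$ observations and operations one can find, with probability $0.99$, a matrix $Y\in\mathcal Y$ with $\kappa(Y)\le\mathrm{poly}(M)$.*

**Proof:** For a fully symmetric tensor $\mathcal T$, let $\nu(\mathcal T)=\max_R\langle\mathcal T,R\rangle$. Here $R$ ranges over the fully symmetric tensors which, as operators on $\mathbb H_D$, are positive semidefinite with trace $1$. The function $\nu$ is $1$-Lipschitz for $\|\cdot\|_F$. Let $\mathcal T_Y=\mathbb E[h_Y(X)X^{\otimes4}]$.

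For any such $R$, full symmetry gives
$$\langle\operatorname{Wick}(C'\otimes C'),R\rangle=3\langle\tau(C'\otimes C'),R\rangle\le3\|C'\|^2.$$
Averaging (11) over $\Xi$ therefore yields $\nu(\mathcal T_Y)\le3\kappa(Y)$. In the other direction, take $R=\xi^{\otimes4}$ for $\xi$ in an orthonormal basis of $V_*$. Then (12) and the Cauchy–Schwarz inequality yield
$$\kappa(Y)\le(M+1)^2d_*^2\,\nu(\mathcal T_Y).$$
For $Y_*=I/D+P_*/d_*\in\mathcal Y$ we have $h_{Y_*}(x)|P_*x|^4\le d_*^2$, so $\nu(\mathcal T_{Y_*})\le3(M+1)^2d_*^2$. It thus suffices to minimize $\nu(\mathcal T_Y)$ over $\mathcal Y$ to within an additive constant.

The entries of $h_Y(x)x^{\otimes4}$ are bounded by $D^2$ and are $4D^3$-Lipschitz in $Y$. By Hoeffding's inequality on a net of $\mathcal Y$, $\mathrm{poly}(D)$ observations give empirical averages with $\sup_Y\|\hat{\mathcal T}_Y-\mathcal T_Y\|_F\le1$, with probability $0.99$. The function $Y\mapsto\nu(\hat{\mathcal T}_Y)$ is convex, because $h_Y(x)$ is convex in $Y$ and $\langle x^{\otimes4},R\rangle\ge0$. It is evaluated by a semidefinite program, and the ellipsoid method [13] minimizes it to within $1$ in polynomial time. □ [Claim 2]

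Draw $\Xi$ using this $Y$. By Markov's inequality, with probability $0.97$,
$$\mathbb E_A[w\|C'\|^2]\le b^2,\qquad\mathbb E\big[e^{-|\Xi^TX|^2/2}|X|^8\big]\le100D^4,\qquad\|\Xi\|_F\le40,$$
for a known $b=\mathrm{poly}(M)$. Write $G=\sum_{m\le r}Q_m\otimes Q_m$. For unit $\xi$,
$$\sum_m\langle\xi,Q_m\xi\rangle^2=\mathbb E_A[w\langle\xi,C'\xi\rangle^2]\le b^2,$$
so $\|Q_m\|\le b$. An average over $N$ new observations estimates (11) with mean square Frobenius error at most $100D^4/N$.

Let $\varepsilon'=\varepsilon/\mathrm{poly}(M)$. With $N=\mathrm{poly}(DM/\varepsilon)$, this estimate, divided by $b^2$, is with probability $0.99$ accurate enough for Theorem 3 at precision $\varepsilon'/b$. With probability $0.9$, some listed space $\tilde W$ then satisfies
$$\mathbb E_A\big[w\operatorname{dist}(C',\tilde W)^2\big]=\sum_m\operatorname{dist}(Q_m,\tilde W)^2\le r\varepsilon'^2.\tag{13}$$

It remains to undo the damping. Since $C'\Xi=C\Xi(I+\Xi^TC\Xi)^{-1}$, we have
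$$C=C'+(C'\Xi)(I+\Xi^TC\Xi)(C'\Xi)^T.\tag{14}$$
For each listed $\tilde W$, let $V$ be the span of the columns of the matrices $B\Xi$ with $B\in\tilde W$, so that $\dim V\le8\dim\tilde W$. Output $W=\tilde W+\mathbb H(V)$. Note that $\|P_V^\perp C'\Xi\|_F\le40\operatorname{dist}(C',\tilde W)$.

Choose $L=\mathrm{poly}(M)$ so that the event $\mathcal A=\{\max_mA_m\le L\}$ has probability at least $\frac12$. On $\mathcal A$ we have $C'\preceq C\preceq LI$ and $w\ge(1+1600L)^{-4}$. There (14) gives $\operatorname{dist}(C,W)\le\mathrm{poly}(M)\operatorname{dist}(C',\tilde W)$. By (13),
$$\mathbb E[\operatorname{dist}(C,W)^2\mid\mathcal A]\le\mathrm{poly}(M)\,\varepsilon'^2.$$
Given $\mathcal A$, the $A_m$ are independent with densities bounded by $2\sup f_A$, so their variances are at least $c$. The left side is therefore at least $c\sum_m\operatorname{dist}(\Omega_m,W)^2$. Taking $\varepsilon'$ small enough finishes the proof. □

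## 4 Locating the Matrices

We cannot yet guess the $\Omega_m$ inside $W$. Their Frobenius norms may be as large as $\sqrt D$, so a grid would have $D^{\mathrm{poly}(M)}$ points. Here the heavy tails help: the largest observations reveal the rays on which the $\Omega_m$ lie.

For a space $W\subset\mathbb H_D$ of dimension $d$, put $T_W(x)=P_W(xx^T)$. If $X\sim\mathcal N(0,C)$, then $\operatorname{Var}\langle X,BX\rangle=2\operatorname{tr}((BC)^2)\le2\|C\|^2\|B\|_F^2$. Hence
$$\mathbb E\|T_W(X)-P_WC\|_F^2\le2d\|C\|^2.\tag{15}$$

**Proposition 9** *Suppose $\mu=0$ and $S\preceq I$. Within the sample and time bounds of Theorem 1, one can list $M$-tuples of positive semidefinite matrices such that, with probability $1-\beta$, some listed tuple $(B_m)$ satisfies*
$$\|B_m-t_m\Omega_m\|_F\le\varepsilon\quad\text{for some }t_m\in[1,1+\varepsilon],\qquad m=1,\dots,M.$$

**Proof:** We process every space $W$ from Proposition 8, and analyse one that is within $\varepsilon$ of all the $\Omega_m$. Put $d=\dim W$ and $\omega_m=P_W\Omega_m$, so $\|\omega_m\|_F\le\sqrt D$. Take $N$ new observations $X_i$, with hidden variables $A_{im}$ as in (3). Put
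$$z_i=N^{-1/p}\,T_W(X_i),\qquad a_{im}=N^{-1/p}A_{im}.$$
For suitable $K=\mathrm{poly}(M)$ and then $N=\mathrm{poly}(DM)$, the following hold together with probability $0.9$.

1. $\sum_{i,m}a_{im}\le K$. Indeed, this sum is distributed as $M^{1/p}A$.
2. For each $m$, some $a_{im}\ge1/K$. The failure probability is at most $Me^{-cK^p}$.
3. For each $i$, at most one $m$ has $a_{im}\ge1/(K\sqrt D)$. The failure probability is at most $cM^2(K^2D)^p/N$.
4. $\sum_i\|z_i-\sum_ma_{im}\omega_m\|_F^2\le200dK^2$. Given item 1, this follows from (15) and Markov's inequality.

Let $m(i)$ be the index of the largest $a_{im}$, and let $a_i$ be its value. By items 3 and 4,
$$\|z_i-a_i\omega_{m(i)}\|_F\le R:=M+K\sqrt{200d}.$$
By items 2 and 3, every $m$ equals $m(i)$ for some $i$ with $a_i\ge1/K$.

Now repeat the following until no points remain. Choose a remaining $z_j$ of largest norm, record the line $\mathbb Rz_j$, and delete all points within $4R$ of that line.

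**Claim 1:** *At most $M$ lines are recorded.*

**Proof:** We show that choosing $z_j$ deletes every remaining $z_i$ with $m(i)=m(j)=m$. If $a_i\le3a_j$, then $\|z_i-(a_i/a_j)z_j\|_F\le4R$. If $a_i>3a_j$, then $\|z_i\|_F\le\|z_j\|_F$ gives $(a_i-a_j)\|\omega_m\|_F\le2R$. In that case $a_i\|\omega_m\|_F\le3R$, so $\|z_i\|_F\le4R$. □ [Claim 1]

Each $\omega_m$ is therefore within $5KR$ of a point $sv$, where $v$ is a unit vector on a recorded line and $0\le s\le\sqrt D$. If $s\ge1$, choose $t_m\in[1,1+\varepsilon]$ so that $t_ms$ is an integer power of $1+\varepsilon$. Otherwise let $t_m=1$. Then $t_m\omega_m$ lies within $10KR+1$ of one of $O(M\varepsilon^{-1}\log 2D)$ known points, the origin included.

Guess $t_m\omega_m$ to within $\varepsilon$ in these balls of $W$, and project the guess onto the positive semidefinite cone. The projection does not increase the distance to $t_m\Omega_m$, which is at most $3\varepsilon$. The number of $M$-tuples is at most $(\log2D)^M(M/\varepsilon)^{\mathrm{poly}(M)}$, and $(\log2D)^M\le2D\cdot M!$.

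One run succeeds with probability at least $0.7$. Replace $\varepsilon$ by $\varepsilon/3$ and pool $O(\log(2/\beta))$ independent runs. □

## 5 Choosing Among the Candidates

For $C\succ0$ we use the bounds
$$d_{TV}\big(\mathcal N(0,C),\mathcal N(0,\tilde C)\big)\le2\|C^{-1}\|\,\|C-\tilde C\|_F,\qquad d_{TV}\big(\mathcal N(0,C),\mathcal N(v,C)\big)\le\|C^{-1}\|^{1/2}|v|.\tag{16}$$
The first follows from [9, Theorem 1.1], and the second is elementary. In this section $L=\mathrm{poly}(M/\varepsilon)$ is chosen so that $M\,\mathbb P(A\notin[1/L,L])\le\varepsilon/10$.

**Lemma 10** *Suppose $S\succeq I/K$ with $K\ge1$. There is $\eta=1/\mathrm{poly}(KM/\varepsilon)$ such that $d_{TV}(\rho_{0,\Omega},\rho_{v,B})\le\varepsilon$ whenever $|v|\le\eta$ and $\|B_m-t_m\Omega_m\|_F\le\eta$ with $t_m\in[1,1+\eta]$.*

**Proof:** Since $f_A$ is bounded and Lipschitz, $d_{TV}(A,t_mA)\le\mathbb P(A>L)+cL^2\eta$. By (3), replacing each $\Omega_m$ by $t_m\Omega_m$ therefore costs at most $\varepsilon/10+cML^2\eta$.

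Next condition on values $A_m\in[1/L,L]$. The covariance $\sum A_mt_m\Omega_m$ is at least $I/(KL)$, and is within $ML\eta$ of $\sum A_mB_m$. Apply (16). □

To compare candidates we need their densities. Each is an $M$-fold integral whose integrand may vary on the scale $D^{-1/2}$, so a uniform quadrature would again cost a power of $D$ that grows with $M$.

**Lemma 11** *Let $F$ be the density of $\rho_{0,B}$, where $B$ is known and $\sum B_m\succ0$. There is a function $\tilde F$ with $\|\tilde F-F\|_1\le\varepsilon$ that can be evaluated at any point in time $\mathrm{poly}(D)(M/\varepsilon)^{\mathrm{poly}(M)}$.*

**Proof:** After a linear change of variables, $\sum B_m=I$. Let $v_j$ be an orthonormal basis of right singular vectors of the map $a\mapsto C(a)=\sum a_mB_m$, with singular values $\sigma_j\ge0$. Consider the lattice generated by the vectors $hv_j/(1+\sigma_j)$, where $h=(\varepsilon/M)^{\mathrm{poly}(M)}$ is small. Rounding to this lattice moves both $a$ and $C(a)$ by at most $h\sqrt M$.

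Let $\Lambda$ be the set of lattice points in $[1/(2L),2L]^M$. For $\lambda\in\Lambda$, let $\pi(\lambda)\ge0$ be the cell volume times $\prod_mf_A(\lambda_m)$, with each factor computed to accuracy $h$ by Fourier inversion in time $\mathrm{poly}(L/h)$. The total discrepancy between these weights and the true cell probabilities is at most $(cL)^MM^2h\le\varepsilon$. Let $\phi_\lambda$ be the density of $\mathcal N(0,C(\lambda))$. Since $C(\lambda)\succeq I/(2L)$, (16) gives
$$\Big\|F-\sum_{\lambda\in\Lambda}\pi(\lambda)\phi_\lambda\Big\|_1\le c\varepsilon.$$

Put $W=\operatorname{span}(B_m)$ and $R=L\sqrt{M/\varepsilon}$. Define $\tilde F(x)$ by keeping only those terms of the sum with $\|T_W(x)-C(\lambda)\|_F\le R$. By (15) and Chebyshev's inequality, this changes the sum by at most $c\varepsilon$ in $\mathbf L^1$.

For a retained term, $\langle\lambda,v_j\rangle$ lies in a known interval of length at most $\min(4L\sqrt M,\,2R/\sigma_j)$. It therefore takes at most $1+(4L\sqrt M+2R)/h$ values. So only $(M/\varepsilon)^{\mathrm{poly}(M)}$ terms have to be examined. Finally, rescale $\varepsilon$. □

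**Proposition 12** *Suppose $\mu=0$, and that we know $K\ge1$ and a matrix $Z\succ0$ with $Z/K\preceq S\preceq Z$. Then, with probability $1-\beta$, one can find a centered Press law of order $M$ with a density, at total variation distance at most $\varepsilon$ from $\rho$. The sample and time bounds are those of Theorem 1 with $\varepsilon/K$ in place of $\varepsilon$.*

**Proof:** Change coordinates so that $Z=I$. By Proposition 9 and Lemma 10, we can list laws $\rho_1,\dots,\rho_J$, one of which, say $\rho_1$, is within $\varepsilon$ of $\rho$. Discard the candidates without a density; $\rho_1$ is not among them.

With $\tilde F_i$ from Lemma 11, put $E_{ij}=\{\tilde F_i>\tilde F_j\}$. Then
$$\rho_i(E_{ij})-\rho_j(E_{ij})\ge d_{TV}(\rho_i,\rho_j)-4\varepsilon.$$
By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2J/\beta))$ observations estimate all the numbers $\rho(E_{ij})$ to within $\varepsilon$. The same number of simulations from each $\rho_l$ does the same for the $\rho_l(E_{ij})$. Since $J$ enters through its logarithm, the sample size remains polynomial.

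Select the $l$ that minimizes the largest estimated value of $|\rho_l(E_{ij})-\rho(E_{ij})|$. This score is at most $3\varepsilon$ for $\rho_1$, and hence for $\rho_l$. So $|\rho_l(E_{l1})-\rho_1(E_{l1})|\le8\varepsilon$, which gives $d_{TV}(\rho_l,\rho)\le13\varepsilon$. Rescale $\varepsilon$ and $\beta$. □

## 6 Conditioning, Center and Spectral Measure

**Lemma 13** *Let $\rho,\rho'$ be centered Press laws of order $M$ with densities, and suppose $d_{TV}(\rho,\rho')\le t\le\frac1{10}$. Then:*

1. *$(2M)^{-1/p}S\preceq S'\preceq(2M)^{1/p}S$.*
2. *$|\int\varphi\,d(\Gamma-\Gamma')|\le\mathrm{poly}(M)\,t^{1/3}\,\Gamma(\mathbb S^{D-1})$ for every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$.*

**Proof of Part 1:** We have $|\chi-\chi'|\le2t<e^{-1}-e^{-2}$. Scaling $\xi$ so that $\Phi(\xi)=-1$ shows that $|\Phi'|\le2|\Phi|$, and likewise $|\Phi|\le2|\Phi'|$. Now use $\langle\xi,S\xi\rangle^p\le|\Phi(\xi)|\le M\langle\xi,S\xi\rangle^p$.

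**Proof of Part 2:** Dilate both laws so that $\operatorname{tr}S=1$. Then $\operatorname{tr}S'\le\mathrm{poly}(M)$ by Part 1. Concavity of $x^p$ gives $\mathbb E|G_m|^\alpha\ge(\operatorname{tr}\Omega_m)^p\,\mathbb E|Z|^\alpha$ in (2), so $\Gamma(\mathbb S^{D-1})\ge1$.

Let $\psi(x)=\varphi(x/|x|)\min(1,(|x|-1)_+)$. This function is bounded by $1$, has an absolute Lipschitz constant, and vanishes on the unit ball. For $n\ge1$, write $n^{-1/\alpha}X=\sum_mx_m$ with independent terms $x_m=n^{-1/\alpha}A_m^{1/2}G_m$. Singling out the largest term shows that
$$\Big|\psi\Big(\sum_mx_m\Big)-\sum_m\psi(x_m)\Big|\le c\sum_{j\ne m}\mathbf 1\{|x_j|\ge1/M\}\min(1,|x_m|).$$
Here $\mathbb P(|x_j|\ge1/M)\le\mathrm{poly}(M)/n$, and $\mathbb E\min(1,|x_m|)\le\mathbb E|x_m|^p\le\mathrm{poly}(M)n^{-1/2}$.

Conditioning on $G_m$ and using the tail expansion of $A$ gives
$$n\,\mathbb E\psi(x_m)=c'\,\mathbb E\big[|G_m|^\alpha\varphi(G_m/|G_m|)\big]+O\big(n^{-1}\mathbb E|G_m|^{2\alpha}\big).$$
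By (2), $n\,\mathbb E\psi(n^{-1/\alpha}X)$ is thus within $\mathrm{poly}(M)n^{-1/2}$ of $c''\int\varphi\,d\Gamma$. The same holds for $\rho'$, and these two quantities differ by at most $2nt$. Take $n=t^{-2/3}$. □

**Proof of Theorem 1:** If $X,X'$ are independent observations, then $2^{-1/\alpha}(X-X')$ has law $\rho_{0,\Omega}$. We use such differences in Steps 1 and 2. Every stage uses new data.

**Step 1: A crude normalization.** Let $\mathbf X$ be the square matrix whose columns are $D$ centered observations. We claim that, with probability $1-3\beta$,
$$\kappa^{-1}S\preceq\mathbf X\mathbf X^T\preceq\kappa S,\qquad\kappa=\mathrm{poly}(DM/\beta).$$
This statement is invariant under linear maps, so assume $S=I$. With probability $1-\beta$, all the hidden variables lie in $[1/L,L]$, where $L=\mathrm{poly}(DM/\beta)$. Given their values, the columns are independent Gaussians with covariances between $I/L$ and $LI$. With probability $1-\beta$, $\|\mathbf X\|_F^2\le LD^2/\beta$. With probability $1-\beta$, each column is at distance at least $\beta/(D\sqrt L)$ from the span of the others. These bounds give the claim.

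Apply $(\mathbf X\mathbf X^T)^{-1/2}$ to the data. We may now assume $I/\kappa\preceq S\preceq\kappa I$.

**Step 2: A normalization independent of $D$.** Put $\lambda_j=2^{-j}\kappa$ and $S_j=S+\lambda_jI$. Adding a simulated Press vector with the single matrix $\lambda_jI$ to each observation produces a Press law of order $M+1$ with matrix sum $S_j$.

Let $K_0=(2M+2)^{1/p}$ and $K=2K_0^2$. We construct matrices $Z_j$ with $Z_j/K\preceq S_j\preceq Z_j$, starting from $Z_0=2\kappa I$. Given $Z_j$, apply Proposition 12 to the $j$th law with accuracy $\frac1{10}$, and let $S'$ be the matrix sum of the output. Put $Z_{j+1}=K_0S'$. By Lemma 13,
$$S_{j+1}\preceq S_j\preceq Z_{j+1}\preceq K_0^2S_j\preceq KS_{j+1}.$$
After $O(\log2\kappa)$ rounds we have $\lambda_j\le1/\kappa$, so $S\preceq S_j\preceq2S$. Then $Z=Z_{j+1}$ satisfies $Z/K\preceq S\preceq Z$, with $K=\mathrm{poly}(M)$.

**Step 3: The estimate.** Proposition 12 now gives $\hat\Omega$ with $d_{TV}(\rho_{0,\hat\Omega},\rho_{0,\Omega})\le\varepsilon/2$.

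In coordinates where $Z=I$, each coordinate of an original observation is symmetric stable about the corresponding coordinate of $\mu$, with scale at most $M^{1/\alpha}$. Let $\hat\mu$ be the coordinatewise median of $\mathrm{poly}(DM/\varepsilon)\log(2/\beta)$ observations. By Hoeffding's inequality, $|\hat\mu-\mu|$ is then small enough for Lemma 10 to give $d_{TV}(\rho_{\hat\mu,\Omega},\rho)\le\varepsilon/2$. Return $\rho_{\hat\mu,\hat\Omega}$ in the original coordinates.

There are $O(\log(DM/\beta))$ stages, and we divide the allowed failure probability among them. This proves Part 1. For Part 2, run the algorithm with accuracy $\varepsilon^3/\mathrm{poly}(M)$ and apply Part 2 of Lemma 13 to the centered laws. □

## 7 A Limitation of the Characteristic Function

The construction uses the familiar device of matching moments by alternating binomial weights.

**Proof of Theorem 2:** Put $n=2M-1$ and $w_j=2^{1-n}\binom nj$. Let $B$ be diagonal, with equally many entries $1$ and $-1$. Let $\delta=\theta/\sqrt D$, where $\theta$ will depend only on $\alpha$ and $M$, and take $D$ so large that $n\delta\le\frac12$. Define
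$$\Omega_j=w_j^{1/p}(I+j\delta B),\qquad 0\le j\le n.$$
Let $\rho$ use the $M$ even indices and $\rho'$ the $M$ odd ones. In each case the weights $w_j$ sum to $1$.

For unit $\xi$,
$$\Phi'(\xi)-\Phi(\xi)=2^{1-n}\sum_j(-1)^j\binom nj\big(1+j\delta\langle\xi,B\xi\rangle\big)^p.$$
This is an $n$th finite difference, with step at most $\delta$, of a function that is smooth on $[\frac12,\frac32]$. So it is $O_M(\delta^n)$. Both $|\Phi|$ and $|\Phi'|$ are at least $\frac12$ on the sphere, and $te^{-t/2}\le1$ for $t\ge0$. By homogeneity, $\sup|\chi-\chi'|\le\sup_{|\xi|=1}|\Phi-\Phi'|$.

To separate the laws, consider $T=\langle X,BX\rangle/(\theta\sqrt D)$. Given the hidden variables, $T$ has mean $T_0=\sum_jjw_j^{1/p}A_j$ and variance at most $8\theta^{-2}(\sum_jw_j^{1/p}A_j)^2$, where the sums run over the indices in use. So $T-T_0\to0$ in probability as $\theta\to\infty$, uniformly in $D$.

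Under the two laws, $\mathbb Ee^{-T_0/2}$ equals $e^{-s}$ and $e^{-s'}$, where $s$ and $s'$ are the sums of $w_jj^p$ over even and odd $j$ respectively. The formula $j^p=c\int_0^\infty(1-e^{-ju})u^{-1-p}du$ gives
$$s'-s=c\,2^{1-n}\int_0^\infty(1-e^{-u})^n\,u^{-1-p}\,du>0.$$
For $\theta$ large, the test function $e^{-|T|/2}$ therefore shows that $d_{TV}(\rho,\rho')\ge\frac12(e^{-s}-e^{-s'})$. This bound does not depend on $D$. □

# Conclusion

For known $\alpha$ and fixed order, Press laws with a density can be estimated in time polynomial in the dimension and the accuracy, and the power of the dimension does not depend on the order. The space of matrices found in §3 plays the part of the principal components: it nearly contains all the dependence parameters, and its dimension depends only on $M$. Theorem 2 shows that no comparable guarantee follows from approximating the characteristic function uniformly to a fixed power of $1/D$.

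The model is symmetric, and we have not treated skewed laws. Our running time is exponential in a power of $M$, although the sample size is polynomial. We have not determined how far this dependence can be reduced.
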